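\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\qedb}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}

\begin{document}
\title{The Price of Communication Delay in Distributed Asynchronous Feedback Optimization of Static Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a network of agents can track the solution of a feedback optimization problem when communication is slower than sensing. The plant is static and linear, the input cost is strongly convex, the output cost is smooth and convex, and an unmeasured disturbance drifts by at most $\sigma$ per step. Each agent computes and measures at least once every $b$ steps, and messages take up to $B\ge b$ steps. We first show that, for every instance, the least tracking error of deterministic algorithms is given by a formula over the cuts of the network, up to a factor polynomial in the dimension and an additive term independent of $B$. The formula also holds without clocks or time stamps, with a larger factor that depends on the dimension and on $b$. Next, we consider separable costs, a symmetric plant, wide enough input ranges, and a common clock. Here we give a first-order algorithm whose error, apart from a term independent of $B$, is $O(\sigma\sqrt{bB})$. If the agents share random bits that are independent of the disturbance and the timing, this becomes $O(\sigma b^{3/4}B^{1/4})$ in root mean square. Both rates are independent of the number of agents and optimal in the worst case. The algorithms use the plant itself as a channel. Finally, we give an instance on which the optimal error stays bounded as $B$ grows, while the error of every linear time-invariant rule grows at least linearly.
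\end{abstract}

\section{Introduction}
Feedback optimization steers a physical system toward an optimal operating point by running an optimization algorithm on live measurements of its outputs~\cite{hauswirth}. It is used, for example, in power distribution, where loads drift without being measured directly~\cite{dallanese,bolognani15}. In such systems the inputs and sensors belong to different agents. An agent can usually read its own sensor often, whereas news from the others may be held up by congestion or jamming.

Behrendt, Longmire, Bell, and Hale~\cite{behrendt} showed that a block gradient law tracks a moving optimum even when computations, measurements, and communications are all partially asynchronous in the sense of~\cite{bertsekas}. They also derived timing conditions that suffice for a prescribed error. Their analysis concerns one algorithm and uses one delay bound for all three operations. It leaves open what timing is \emph{necessary}, and whether fast measurements can make up for slow communication.

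This paper addresses both questions for a plant $y=Cx+w$ whose disturbance $w$ drifts by at most $\sigma$ per step. Agents compute and measure at least once every $b$ steps, and messages take up to $B$ steps. One might expect an error of order $\sigma B$, since each agent hears about the others $B$ steps late. However, the plant reacts at once, so an agent can signal by moving its input. The signal must stand out from the drift, and the move that produces it counts as tracking error. A group of agents can therefore either wait for messages or be signaled through the plant. We show that the cheaper of these two options, for the worst placed group, governs the optimal deterministic error.

For a strongly convex input cost, a smooth convex output cost, and interval constraints on the inputs, the contributions are as follows.
\begin{itemize}
\item We give a cut formula $\Gamma$ for the least error of deterministic algorithms on each instance. It is tight up to a factor polynomial in the dimension and an additive term independent of $B$ (Algorithm~\ref{alg:general}, Theorem~\ref{thm:cut}, Corollary~\ref{cor:sep}).
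\item We show that the same formula holds for agents with no clocks, with constants depending only on the dimension and on $b$ (Theorem~\ref{thm:free}).
\item For separable costs, a common clock, wide enough input ranges, and small asymmetry $\|C-C^\top\|\le\alpha$, we give a first-order algorithm whose error is $O(\sigma\sqrt{bB}+\alpha\sigma B)$ plus a term independent of $B$. Shared random bits replace $\sqrt{bB}$ by $b^{3/4}B^{1/4}$. The bounds do not depend on the number of agents (Algorithm~\ref{alg:echo}, Theorem~\ref{thm:echo}).
\item We prove that these two rates are optimal in the worst case, up to absolute constants (Theorem~\ref{thm:lower}).
\item We show that linear time-invariant rules can be worse than optimal by a factor of order $B$ (Theorem~\ref{thm:lti}).
\end{itemize}

Upper bounds for particular asynchronous tracking algorithms appear in~\cite{behrendt,bernstein,behrendt24}, and the lower bound in~\cite{madden} concerns centralized first-order methods. Work in~\cite{wang} shows that a communication-free gradient controller reaches a Nash equilibrium instead of the optimum, and~\cite{bolognani19} shows that a class of local voltage controllers can fail without communication. Signaling through a plant goes back to~\cite{witsenhausen}. Quantized inputs can beat linear strategies by an unbounded factor~\cite{mitter}, and time-varying decentralized laws can stabilize plants that time-invariant ones cannot~\cite{anderson}. The closest works are~\cite{grover}, which adds an explicit channel to Witsenhausen's problem, \cite{park1}, which characterizes decentralized stabilizability by a minimum cut, and~\cite{park2,chen}, which study signaling in linear quadratic Gaussian control. The present paper differs by determining a tracking error as a function of the delay, for any number of agents and for nonquadratic constrained problems.

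Several ideas are borrowed. Algorithm~\ref{alg:general} uses quantized inputs as in~\cite{witsenhausen,mitter}. Algorithm~\ref{alg:echo} is a dual ascent in feedback form, as in~\cite{bolognani15}, and it lets a symmetric system apply its own transpose, as in equilibrium propagation~\cite{scellier,bosch}. The benefit of shared randomness against an adversary is familiar from arbitrarily varying channels~\cite{lapidoth}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:update} presents the algorithms. Section~\ref{sec:main} gives the tracking bounds, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes.

\noindent\textbf{Notation} We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. Time steps are called ticks. Subscripts $i,j$ select an agent's block, $p$ selects a single output, and $q$ selects a single input. A subscript $S\subseteq[N]$ selects the blocks of all agents in $S$, and $S^c=[N]\setminus S$. A positive number divided by zero is $+\infty$.

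\section{Problem Formulation}\label{sec:problem}
This section defines the problem and the cut formula.

\subsection{Problem Statement}
Agent $i\in[N]$ sets an input $x_i\in\R^{n_i}$ and measures an output $y_i\in\R^{m_i}$, where $n_i,m_i\ge1$. Let $n=\sum_in_i$, $m=\sum_im_i$, and $d=n+m$. At tick $k\ge0$,
\[
y(k)=Cx(k)+w(k).
\]

\begin{problem}\label{prob:main}
Given $f:\R^n\to\R$, $g:\R^m\to\R$, $C$, and $\X\subseteq\R^n$, but not $w$, keep $x(k)\in\X$ close to $x^*(w(k))$, where
\[
x^*(w)=\argmin_{x\in\X}\ f(x)+g(Cx+w).
\]
\end{problem}

\begin{remark}
In~\cite{behrendt} the costs change over time, and every agent knows the current costs. Here the variation comes from a disturbance that is seen only through measurements, as is usual in feedback optimization~\cite{hauswirth}. The bounds below are therefore not directly comparable with those in~\cite{behrendt}.\hfill$\blacklozenge$
\end{remark}

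\subsection{Assumptions on Problem~\ref{prob:main}}
\begin{assumption}\label{as:cost}
The function $f$ is $1$-strongly convex, and $g$ is convex with a $1$-Lipschitz gradient.\hfill$\lozenge$
\end{assumption}

The value $1$ is a choice of units, since $x$ and $y$ can be rescaled separately. We call the costs \emph{separable} if $f(x)=\sum_if_i(x_i)$ and $g(y)=\sum_ig_i(y_i)$. This is assumed only where stated.

\begin{assumption}\label{as:set}
We have $\X=\I^n$ for a nonempty closed interval $\I$, possibly unbounded. All agents know the initial input $x(-1)\in\X$.\hfill$\lozenge$
\end{assumption}

\begin{assumption}\label{as:drift}
There is $\sigma>0$ with $\|w(k+1)-w(k)\|\le\sigma$ for all $k$. The value $w(0)$ is arbitrary.\hfill$\lozenge$
\end{assumption}

\begin{assumption}[Partial Asynchrony]\label{as:async}
There are integers $1\le b\le B$ such that:
\begin{enumerate}
\item Each agent computes at least once and measures at least once in any $b$ consecutive ticks.
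\item If agent $i$ computes at tick $k$, it chooses $x_i(k)$ from its data before tick $k$ and the messages that have arrived by tick $k$. Otherwise $x_i(k)=x_i(k-1)$. If it measures at tick $k$, it records $y_i(k)$.
\item After either operation it may broadcast any message. Each other agent receives it between $1$ and $B$ ticks later.\hfill$\lozenge$
\end{enumerate}
\end{assumption}

The timing of all these events is the \emph{schedule}, which the agents do not control. They know $\sigma$, $b$, and $B$. Unless stated otherwise they have a common clock, meaning that they know $k$. An algorithm is \emph{clock-free} if each agent uses only the sequence of its own computations, measurements, and received messages, without the ticks at which they occurred.

The \emph{error} of an algorithm is
\[
\sup\ \limsup_{k\to\infty}\ \big(\E\|x(k)-x^*(w(k))\|^2\big)^{1/2},
\]
where the supremum is over all disturbances and schedules. The expectation is over a random seed shared by the agents, and it is absent for deterministic algorithms. The disturbance and the schedule do not depend on the seed. All applied inputs count, including those used for signaling. We write $\Err$ for the infimum of the error over deterministic algorithms.

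For $e\in\R^n$, let $x^*(w,e)$ minimize $f(x)+e^\top x+g(Cx+w)$ over $\X$, and let $\lambda^*(w,e)=\nabla g(Cx^*(w,e)+w)$.

\begin{lemma}\label{lem:sens}
Let Assumptions~\ref{as:cost} and~\ref{as:set} hold.
\begin{enumerate}
\item The map $x^*(\cdot)$ is $\frac12$-Lipschitz, $\lambda^*(\cdot,0)$ is $1$-Lipschitz, and $\|x^*(w,e)-x^*(w)\|\le\|e\|$.
\item If $D\in\R^{m\times n}$ and $\|D\|\le1$, then $w\mapsto w+Dx^*(w)$ is a bijection of $\R^m$ with a $2$-Lipschitz inverse. The map $X^D$ defined by $X^D(w+Dx^*(w))=x^*(w)$ is $1$-Lipschitz.
\end{enumerate}
\end{lemma}
\emph{Proof:} Let $\Delta$ denote differences between two pairs $(w,e)$. The optimality conditions and strong convexity give $\|\Delta x^*\|^2\le-\langle\Delta e+C^\top\Delta\lambda^*,\Delta x^*\rangle$. Cocoercivity of $\nabla g$ gives $\|\Delta\lambda^*\|^2\le\langle\Delta\lambda^*,C\Delta x^*+\Delta w\rangle$. Adding,
\[
\|\Delta x^*\|^2+\|\Delta\lambda^*\|^2\le\langle\Delta\lambda^*,\Delta w\rangle-\langle\Delta e,\Delta x^*\rangle .
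\]
Taking $\Delta e=0$ and then $\Delta w=0$ proves 1). The map in 2) is the identity plus a $\frac12$-Lipschitz map, which proves 2).\qedb

\subsection{The Cut Formula}
For $S\subseteq[N]$, let $C^S$ agree with $C$ on the block $C_{SS^c}$ and vanish elsewhere, and put $c_S=\|C^S\|$. This number measures how strongly the other agents can move the outputs of $S$. When those agents act optimally, the members of $S$ see $y_S=C_{SS}x_S+u_S$, where $u=w+C^Sx^*(w)$. If $c_S\le1$, write $X^S$ for $X^{C^S}$ and define
\[
\Omega_S(r)=\sup_{u_S=u'_S,\ \|u-u'\|\le r}\|X^S_S(u)-X^S_S(u')\|.
\]
This is how far the optimal inputs of $S$ can move when the outside disturbance changes by $r$ and $S$ sees no change. The function $\Omega_S$ is nondecreasing, and subdividing a segment shows that
\begin{equation}\label{eq:subadd}
\Omega_S(lr)\le l\,\Omega_S(r)\quad\text{for all integers }l\ge1.
\end{equation}
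The cut formula is
\begin{equation}\label{eq:Gamma}
\Gamma=\max_{S\ne\emptyset,\ c_S\le1}\ \min\Big\{\Omega_S(\sigma B),\ \frac{\sigma b}{c_S}\Big\}.
\end{equation}
The first term is the price of waiting for messages. The second is the size of a move that $S$ can distinguish from drift. The set $S=[N]$ always qualifies and contributes zero.

\section{Asynchronous Update Laws}\label{sec:update}
We give one algorithm for arbitrary instances and one for nearly symmetric plants. Throughout,
\[
s=3\sigma b,\qquad H=\lfloor B/b\rfloor,\qquad\text{so that}\quad B/2\le Hb\le B .
\]

\subsection{Rounds}
We use the following fact about asynchronous samples.

\emph{(F) Let a vector sequence have increments of norm at most $\varsigma$. If two vectors are assembled entry by entry from samples of it in a common window of $l+1$ ticks, then they differ by at most $l\varsigma$.}

Indeed, their difference is a sum of $l$ increments, each multiplied by a diagonal matrix with entries in $\{0,\pm1\}$.

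Agents with a clock can work in rounds. Round $t$ consists of the ticks $2tb,\dots,2(t+1)b-1$. Agent $i$ applies an input $x_i[t]$ at its first computation in the first half and holds it. It records $y_i[t]$ at its first measurement in the second half.

\begin{lemma}\label{lem:rounds}
Under Assumptions~\ref{as:cost}--\ref{as:async}:
\begin{enumerate}
\item $y[t]=Cx[t]+w[t]$, where $w[t]$ depends only on the disturbance and the schedule, and $\|w[t+1]-w[t]\|\le s$.
\item A message sent in round $t$ is available in round $t+H+1$.
\item With $\epsilon_t=\|x[t]-x^*(w[t])\|$, each tick $k$ of round $t\ge1$ satisfies $\|x(k)-x^*(w(k))\|\le\epsilon_{t-1}+\epsilon_t+s$.
\end{enumerate}
\end{lemma}
\emph{Proof:} The input equals $x[t]$ throughout the second half of round $t$, so $w[t]$ consists of samples of $w$ from that half. By (F), the vectors $w[t-1]$, $w[t]$, and $w(k)$ are pairwise within $s$. This gives 1). It also gives 3), because each block of $x(k)$ comes from $x[t-1]$ or $x[t]$ and $x^*$ is $\frac12$-Lipschitz. Part 2) follows from $2Hb\ge B$.\qedb

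\subsection{Formal Algorithm Statement for Arbitrary Instances}
In the first algorithm, the direction of a move does the tracking and its size carries a message. Fix an amplitude $A>0$ and a threshold $\gamma>0$. Call the entry $C_{pq}$ \emph{strong} if $|C_{pq}|A>\gamma$, and let $W$ be $C$ with its strong entries set to zero. The \emph{residual} is
\[
a(k)=y(k)-(C-W)x(k)=w(k)+Wx(k).
\]
Draw an edge $j\to i$ if a strong entry links an input of agent $j$ to an output of agent $i$. Let $S(i)$ consist of $i$ and all agents with a directed path to $i$.

\begin{lemma}\label{lem:protocol}
There are constants $\gamma,L,T,\delta$ with the following property. For each $A>0$ there is a protocol that prescribes when each input moves and by how much, such that for every choice of directions:
\begin{enumerate}
\item Each input moves at least once in any $T$ consecutive ticks, and every move has size in $[A,LA]$.
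\item In any $3b$ consecutive ticks, each agent takes a measurement from which it finds its own block of $a$ exactly.
\item For all large $k$, agent $i$ knows each entry of $a_{S(i)}(k)$ to within $\delta$ when it computes at tick $k$.
\end{enumerate}
With a clock one can take $\gamma=6\sigma b$, $L=3$, $T=3d^2b$, and $\delta=63d^2\sigma b$. There is also a clock-free protocol for which $\gamma/\sigma$, $L$, $T$, and $\delta/\sigma$ depend only on $d$ and $b$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:lemmas}.\qedb

\begin{alg}[Tracking with Coded Moves]\label{alg:general}
Choose a protocol from Lemma~\ref{lem:protocol} and set
\begin{equation}\label{eq:A}
A=\frac{d\gamma}{\sigma b}\,(\Gamma+4d\sigma b)+\sigma T .
\end{equation}
If $\I$ is shorter than $2LA$, hold all inputs constant. Otherwise agent $i$ does the following.
\begin{enumerate}
\item Broadcast its own residual whenever it is found.
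\item Keep an estimate $\hat a^i$ of $a$. Take the entries owned by $S(i)$ from the protocol. For each other entry use the last broadcast value received. Unavailable entries are zero.
\item When the protocol prescribes a move of its input $q$, move toward $X^W_q(\hat a^i)$, breaking ties arbitrarily. If this would leave $\I$, move the other way.
\end{enumerate}
\end{alg}

We will see that $\|W\|\le1$, so $X^W$ is defined. This algorithm requires each agent to know the whole instance and to evaluate $X^W$ exactly.

\subsection{Formal Algorithm Statement for Nearly Symmetric Plants}
Now let the costs be separable and let $n_i=m_i$ for all $i$. Fix $c\ge\max\{1,\|C\|\}$ and $\eta=1/c^2$. With $g^*$ the convex conjugate of $g$, define
\begin{align*}
\chi(\psi)&=\argmin_{x\in\X}\ f(x)+\psi^\top x,\\
P(v)&=\argmin_{\lambda}\ \eta g^*(\lambda)+\tfrac12\|\lambda-v\|^2 .
\end{align*}
Both maps act block by block. Dual ascent on prices $\lambda$ needs only one nonlocal quantity, namely $C^\top\lambda$. The second algorithm gets an old value of it from messages and obtains the recent increments by probing the plant.

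\begin{alg}[Dual Ascent with Probes]\label{alg:echo}
Either let $\theta=\frac12$ and $\omega_\nu\equiv1$, or let $\theta=\frac14$ and let $\omega_\nu$ be shared independent fair signs. Put $A=c+H^\theta$. Initialize $\lambda(\nu)=\nabla g(0)$ for $\nu\le0$ and $r(\nu)=0$ for $\nu<0$. For $\nu=0,1,\dots$, each agent executes its own block of these steps.
\begin{enumerate}
\item Apply $x[3\nu]=\chi(\psi(\nu))$, where
\[
\psi(\nu)=C^\top\lambda(\nu-H)+\sum_{\tau=\nu-H}^{\nu-1}r(\tau).
\]
\item Set $\lambda(\nu+1)=P\big(\lambda(\nu)+\eta(y[3\nu]-o(\nu))\big)$ and broadcast it with its index. Let $v(\nu)=\lambda(\nu+1)-\lambda(\nu)$.
\item Apply inputs in $\X$ with $x[3\nu+2]-x[3\nu+1]=\omega_\nu Av(\nu)$, chosen so that each entry of $x[3\nu]$ lies between the corresponding entries of these two inputs.
\item Set $r(\nu)=\omega_\nu(y[3\nu+2]-y[3\nu+1])/A$.
\end{enumerate}
Here $o(0)=y[0]$, and in each iteration every entry of $o$ moves toward zero by $s/\sqrt m$, stopping at zero.
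\end{alg}

The offset $o$ keeps the first probes small and vanishes after finitely many iterations. The prices needed in Step~1 arrive in time by Lemma~\ref{lem:rounds}. Apart from its initial values, agent $i$ uses only its own costs and its own columns of $C$.

\section{Optimal Tracking Error}\label{sec:main}
The first theorem applies to each instance separately. It requires no separability and no structure in $C$.

\begin{theorem}\label{thm:cut}
Let Assumptions~\ref{as:cost}--\ref{as:async} hold and let $\Gamma$ be given by~\eqref{eq:Gamma}. The least error of deterministic algorithms with a common clock satisfies
\[
\frac{\Gamma}{32}\ \le\ \Err\ \le\ 100\,d^{3/2}\,\Gamma+360\,d^3\sigma b .
\]
Algorithm~\ref{alg:general} attains the upper bound.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:cut}.\qedb

The two bounds agree within a factor $O(d^3)$ whenever $\Gamma\ge\sigma b$. The lower bound allows unlimited computation, memory, and message length. Since it allows a clock, it also applies to clock-free algorithms, and the next theorem matches it for them.

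\begin{theorem}\label{thm:free}
Let Assumptions~\ref{as:cost}--\ref{as:async} hold. With the clock-free protocol, Algorithm~\ref{alg:general} is deterministic and clock-free, and its error is at most $K(\Gamma+\sigma)$, where $K$ depends only on $d$ and $b$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:cut}.\qedb

The constant $K$ is very large, but it does not depend on $B$, $C$, or the costs. In several cases $\Gamma$ can be read from the matrix $C$.

\begin{corollary}\label{cor:sep}
Let Assumptions~\ref{as:cost}--\ref{as:async} hold and put
\[
\Gamma_0=\sigma\max_{S\ne\emptyset,\ c_S\le1}\min\{B\,c_{S^c},\ b/c_S\}.
\]
\begin{enumerate}
\item If $c_S>0$ for every nonempty $S\ne[N]$, then $\Err$ is bounded uniformly in $B$.
\item If the costs are separable, then $\Gamma\le2\Gamma_0$. If also $c_{S^c}\le\kappa c_S$ for all $S$, then $\Gamma\le2\sigma\sqrt{\kappa bB}$.
\item If $f$ and $g$ both equal $\frac12\|\cdot\|^2$ and $\I=\R$, then $\Gamma\ge(1+\|C\|^2)^{-5/2}\,\Gamma_0$.
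\end{enumerate}
\end{corollary}
\emph{Proof:} Part 1) follows from Theorem~\ref{thm:cut} and the second term in~\eqref{eq:Gamma}.

For 2), the optimality conditions show that $x_S^*$ minimizes
\[
f_S(x_S)+g_S(C_{SS}x_S+u_S)+(\lambda^*_{S^c})^\top C_{S^cS}x_S
\]
over its box, where $f_S$ and $g_S$ sum the costs of $S$. If $u_S$ is held fixed, strong convexity and Lemma~\ref{lem:sens} give $\|\Delta x_S^*\|\le c_{S^c}\|\Delta\lambda^*\|\le2c_{S^c}\|\Delta u\|$. Hence $\Omega_S(r)\le2c_{S^c}r$. The last claim in 2) follows by bounding a minimum by a geometric mean.

For 3), any $y$ is the optimal output for $w=(I+CC^\top)y$, with optimal input $-C^\top y$. Take a unit vector $y_{S^c}$ with $\|C_{S^cS}^\top y_{S^c}\|=c_{S^c}$, and set
\[
x_S=-(I+C_{SS}^\top C_{SS})^{-1}C_{S^cS}^\top y_{S^c},\qquad y_S=C_{SS}x_S .
\]
Then $x_S=-(C^\top y)_S$ and $u_S=0$. Moreover $\|x_S\|\ge c_{S^c}/(1+\|C\|^2)$ and $\|y_S\|\le\|C\|$, so $\|u\|\le\|w\|\le(1+\|C\|^2)^{3/2}$. By linearity, $\Omega_S(r)\ge(1+\|C\|^2)^{-5/2}c_{S^c}r$.\qedb

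The condition $c_{S^c}\le\kappa c_S$ is a form of cut balance~\cite{hendrickx}. It holds with $\kappa=1$ for symmetric plants, such as the map from injected currents to voltages in a grounded resistive network. For such plants, and for plants close to them, the dependence on the dimension can be removed.

\begin{theorem}\label{thm:echo}
Let Assumptions~\ref{as:cost}--\ref{as:async} hold, with separable costs, $n_i=m_i$ for all $i$, and a common clock. Let $c\ge\max\{1,\|C\|\}$ and $\|C-C^\top\|\le\alpha\le1/(4c)$. Let $\theta=\frac12$ for the deterministic version of Algorithm~\ref{alg:echo} and $\theta=\frac14$ for the randomized version. Suppose that $\I$ has length at least $36\sigma b\,(c+(B/b)^\theta)$. Then Step~3 is always feasible, and the error is at most
\[
180\,\sigma\big(b^{1-\theta}B^{\theta}+\alpha B+c^2b\big).
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:echo}.\qedb

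\begin{remark}
Only the antisymmetric part of the plant is charged the full delay in this bound. For symmetric plants the leading deterministic term depends on the product $bB$, so halving the local period is worth as much as halving the communication delay. With shared random bits the relevant product is $b^3B$.\hfill$\blacklozenge$
\end{remark}

\section{Examples}\label{sec:examples}
We treat two examples analytically. Both have two agents with scalar inputs and outputs, $\I=\R$, and $f(x)=\frac12\|x\|^2$.

\subsection{Weakly Coupled Agents}
Let $g(y)=\frac12y_2^2$, let $\beta_1,\beta_2\in[0,1]$, and let
\begin{equation}\label{eq:weak}
y_1=\beta_1x_2+w_1,\qquad y_2=\beta_2x_1+w_2 .
\end{equation}
Then $x_1^*=-\beta_2w_2/(1+\beta_2^2)$ and $x_2^*=0$. Agent~1 must follow a disturbance that only agent~2 sees, and any signal from agent~2 is pure error.

\begin{theorem}\label{thm:lower}
Let $\sigma>0$, $1\le b\le B$, and $0\le\alpha\le\frac14$. Let $\theta=\frac12$ for deterministic algorithms and $\theta=\frac14$ for randomized ones. There is an instance~\eqref{eq:weak} with $\|C\|\le1$ and $\|C-C^\top\|\le\alpha$ on which every such algorithm has error at least
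\[
\frac{\sigma}{128}\big(b^{1-\theta}B^\theta+\alpha B\big).
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:lower}.\qedb

Thus, over the class in Theorem~\ref{thm:echo}, Algorithm~\ref{alg:echo} is worst-case optimal up to an absolute constant whenever $b^{1-\theta}B^\theta+\alpha B\ge c^2b$.

\subsection{Strongly Coupled Agents}
Let $g(y)=\frac12\|y\|^2$ and
\begin{equation}\label{eq:strong}
y_1=x_2+w_1,\qquad y_2=x_1+w_2,
\end{equation}
so that $x^*=-\frac12(w_2,w_1)$. Let $b=1$. By Theorem~\ref{thm:cut}, $\Err=O(\sigma)$ for all $B$.

Suppose that every message takes exactly $B$ ticks. A linear time-invariant rule started at rest then has the form $x_i=\sum_jK_{ij}*y_j$, where $*$ is convolution of sequences indexed by $k\ge0$, $K_{ii}(0)=0$, and $K_{ij}(k)=0$ for $i\ne j$ and $k<B$. This covers the gradient law of~\cite{behrendt} on this instance, as well as momentum and primal-dual laws, when their gains are constant.

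\begin{theorem}\label{thm:lti}
On instance~\eqref{eq:strong} with this schedule, every such rule has error at least $\sigma(B-1)/16$.
\end{theorem}
\emph{Proof:} Let $r(k)=\sigma\min\{k,B\}$ for $k\ge0$ and $r(k)=0$ for $k<0$. Let $(x,y)$ be the response to $w=(r,0)$ and $(x',y')$ the response to $w=(0,r)$. Let $E$ be the largest distance to the optimum in either experiment during ticks $0,\dots,B$.

Since $y(0)=y'(0)=0$, on these ticks $x_1=K_{11}*y_1$ and $x_1'=K_{11}*y_1'$. Therefore $(x_1*y_1')(B)=(x_1'*y_1)(B)$. On the same ticks, $|x_1|$, $|y_1'|$, $|x_1'+r/2|$, and $|y_1-r/2|$ are all at most $E$. Using $(r*r)(B)=\sigma^2(B^3-B)/6$ and $\sum_{k=0}^Br(k)=\sigma B(B+1)/2$, and dividing by $B+1$, we get
\[
\frac{\sigma^2B(B-1)}{24}\le\frac{\sigma BE}{2}+2E^2 .
\]
As $\frac1{32}+\frac1{128}<\frac1{24}$, this forces $E\ge\sigma(B-1)/16$.

Take the experiment that attains $E$, and add together copies of its disturbance delayed by $0,B,2B,\dots$, each with a sign. Their increments occupy disjoint windows, so Assumption~\ref{as:drift} holds. By linearity the signs can be chosen in turn so that the distance to the optimum is at least $E$ at some tick of each window.\qedb

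\section{Conclusion}\label{sec:conclusion}
For static linear plants, we characterized the optimal deterministic tracking error of each instance by a cut formula, up to dimension factors and a term independent of the communication delay. For nearly symmetric plants with separable costs, we found the optimal worst-case dependence on that delay, with and without shared randomness. Three questions remain open here: a randomized counterpart of Theorem~\ref{thm:cut}, a clock-free counterpart of Theorem~\ref{thm:echo}, and the extension to dynamic or nonlinear plants.

\appendices
\section{Technical Lemmas}\label{app:lemmas}
\emph{Proof of Lemma~\ref{lem:protocol}:} For each output $p$, fix a directed tree rooted at its owner that spans all agents reachable from the owner. The owner keeps an integer register $\rho_p=\lfloor a_p/\delta_0\rfloor$, with $\delta_0$ chosen below. It broadcasts the first value of $\rho_p$, marked as such. Later increments travel down the tree through the plant.

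\emph{With a clock.} Group the rounds into frames of $F=d^2$ rounds. In each round at most one input moves, according to a fixed timetable, and it moves by $A$, $2A$, or $3A$. If input $q$ changes by $lA$ in round $t$, then $y_p[t]-y_p[t-1]$ is within $s$ of $C_{pq}lA$. If $C_{pq}$ is strong, then $|C_{pq}|A>2s$, so the owner of $p$ recovers the integer $l$. No input moves in the first round of a frame. Starting from $x(-1)$, each agent therefore knows its rows of $(C-W)x[t]$, which gives 2).

Registers are updated in the first round of each frame, with $\delta_0=7Fs$. A move changes $a_p$ by at most $3\gamma=6s$, and the drift between two updates is at most $Fs$. So $\rho_p$ changes by $-1$, $0$, or $1$. In the next $n$ rounds each input moves once, which gives 1). Then the increment of each register is sent along the edges of its tree, one edge per round and starting from the root, encoded as one of the three move sizes. All this takes at most $1+n+m(N-1)\le F$ rounds. During the next frame, every agent in the tree knows the value to which $\rho_p$ was updated, and $a_p$ has moved by at most $2\delta_0$ since that update. This gives 3) with $\delta=3\delta_0=63d^2\sigma b$.

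\emph{Without a clock.} Put
\begin{gather*}
M=(10db^2+1)^d,\qquad \gamma=4d(4M+1)^d\sigma b,\\
\delta_0=b(\sigma+2Md\gamma).
\end{gather*}
We first choose numbers $A_q\in[A,2A]$ such that
\begin{equation}\label{eq:generic}
\Big|\sum_qC_{pq}A_ql_q\Big|>2\sigma b
\end{equation}
for every $p$ and every integer vector $l\in[-2M,2M]^n$ that is nonzero at some $q$ with $C_{pq}$ strong. For independent uniform $A_q$, each of these at most $m(4M+1)^n$ conditions fails with probability less than $4\sigma b/\gamma$. Hence a valid choice exists, and we fix one in advance.

An agent moves at its computations numbered $b+1,2b+1,\dots$. It then changes each of its inputs $q$ by $\pm lA_q$, where $l\in[M]$ is a code. This gives 1) with $L=2M$ and $T=2b^2$. Every agent measures before the first move of any agent. Moves of one agent are at least $b$ ticks apart, so each input moves at most once between two consecutive measurements of $y_p$. The drift between those measurements is at most $\sigma b$. By~\eqref{eq:generic}, the owner of $p$ recovers the change in every input $q$ with $C_{pq}$ strong, even if several agents move together. This gives 2).

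Registers are updated at each measurement. Since $a_p$ changes by at most $\sigma+2Md\gamma$ per tick, $\rho_p$ changes by at most one per tick. Each other agent in the tree keeps a copy of the total change in $\rho_p$. At a move, the code lists the increments, since that agent's previous move, of all its registers and copies. A child in the tree adds its parent's announced increment to its own copy.

We check by induction on time that $M$ codes suffice. If all earlier moves were encoded, then each edge adds a lag of at most $3b^2$ ticks, so every copy equals a value held by the owner within the last $3db^2$ ticks. Hence every increment to be announced is at most $3db^2+2b^2\le5db^2$ in absolute value, and there are at most $M$ possible lists. The same lag, together with rounding and the age of the measurement, gives 3) with $\delta=6db^2\delta_0$.\qedb

\begin{lemma}\label{lem:scalar}
Let a real sequence $\xi$ change by at most $A/(2T)$ per tick. Let $z$ be constant except for moves of size in $[A,\Lambda]$, with at least one move in any $T$ consecutive ticks. Let $\epsilon\ge\Lambda$. Suppose that a move at a tick $k\in(k_0,k_1]$ is toward $\xi(k)$ whenever $|\xi(k)-z(k-1)|>\epsilon$. Then $G=|z-\xi|$ satisfies
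\[
G(k_1)\le2\Lambda+\max\Big\{\epsilon,\ G(k_0)-\frac{(k_1-k_0)A}{2T}\Big\}.
\]
\end{lemma}
\emph{Proof:} Let $k'$ be the last tick in $(k_0,k_1]$ with $|\xi(k')-z(k'-1)|\le\epsilon$, so that $G(k')\le\epsilon+\Lambda$. If there is no such tick, let $k'=k_0$. After $k'$, drift adds at most $A/(2T)$ to $G$ per tick. Each move subtracts at least $A$, because $\epsilon\ge\Lambda$ rules out overshoot. There are at least $(k_1-k')/T-1$ such moves, so $G(k_1)\le G(k')+A-(k_1-k')A/(2T)$.\qedb

\section{Proof of Theorems~\ref{thm:cut} and~\ref{thm:free}}\label{app:cut}
\emph{Lower bound.} Fix a deterministic algorithm and a nonempty set $S$ with $c_S\le1$. Let all agents operate exactly at the multiples of $b$, which we call sampling ticks, and let every message take $B$ ticks. We build a disturbance that erases small signals sent to $S$.

Let $u(k)$ be a path with increments of norm at most $\sigma/4$. Put $\bar x(k)=X^S(u(k))$ and $\bar w(k)=u(k)-C^S\bar x(k)$. Then $\bar x=x^*(\bar w)$, and by Lemma~\ref{lem:sens} the increments of $\bar w$ have norm at most $\sigma/2$. At each sampling tick, let $\zeta(k)$ be the projection of $C^S(x(k)-\bar x(k))$ onto the ball of radius $\sigma b/4$ about zero. Interpolate $\zeta$ linearly between sampling ticks, and set $w=\bar w-\zeta$. This recursion is well defined, because $x(k)$ depends only on earlier sampling ticks. The resulting $w$ satisfies Assumption~\ref{as:drift}.

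At a sampling tick, $\|x^*(w)-\bar x\|\le\frac12\|\zeta\|\le\frac12\|x-\bar x\|$, so
\begin{equation}\label{eq:half}
\|x-x^*(w)\|\ge\tfrac12\|x-\bar x\|.
\end{equation}
If the projection changes its argument, the right side exceeds $\sigma b/(8c_S)$. Otherwise
\begin{equation}\label{eq:blind}
y_S(k)=C_{SS}x_S(k)+u_S(k).
\end{equation}

Choose $u^0,u^1$ with $u^0_S=u^1_S$ and $\|u^0-u^1\|\le\sigma B/8$. Suppose that $u(k_0)=u^0$ at a sampling tick $k_0$, and let $k_1=k_0+Hb$. Consider two continuations. In one, $u$ stays at $u^0$. In the other, it moves linearly and reaches $u^1$ at $k_1$. Both respect the speed limit $\sigma/4$.

Suppose that the projection changes nothing during $(k_0,k_1]$ in either continuation. No message sent after $k_0$ arrives by $k_1$. By~\eqref{eq:blind} and induction, $x_S$ and $y_S$ are then the same in both continuations at all sampling ticks up to $k_1$. By~\eqref{eq:half}, one continuation has $\|x-x^*(w)\|\ge\frac14\|X^S_S(u^0)-X^S_S(u^1)\|$ at $k_1$.

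In either case, some continuation contains a tick at which the distance to the optimum is at least the smaller of these two bounds. Follow that continuation, return to $u^0$, and repeat forever. Since the algorithm is deterministic, this defines one fixed disturbance. Optimizing over $u^0,u^1$ shows that the error is at least
\[
\min\Big\{\frac{\sigma b}{8c_S},\ \frac14\,\Omega_S\Big(\frac{\sigma B}{8}\Big)\Big\}.
\]
With~\eqref{eq:subadd}, this gives $\Err\ge\Gamma/32$.

\emph{Upper bounds.} Put $\Lambda=LA$. We show that, for either protocol, Algorithm~\ref{alg:general} has error at most
\begin{equation}\label{eq:master}
\sqrt d\,\big(4\Lambda+54\Gamma+2\sqrt d\,\delta\big).
\end{equation}
If $\I$ is shorter than $2\Lambda$, then $\X$ has diameter at most $2\Lambda\sqrt d$, and~\eqref{eq:master} holds. Otherwise at least one direction is feasible for each move.

\emph{Step 1: agents that cannot signal to $i$ matter little to $i$.} By~\eqref{eq:A}, each entry of $W$ is at most $\gamma/A\le1/(4d^2)$ in absolute value, and
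\[
\|W\|\le\frac{\sqrt{mn}\,\gamma}{A}\le\frac{\sigma b}{2(\Gamma+4d\sigma b)}\le\frac18 .
\]
Fix $i$ and let $S=S(i)$. No edge enters $S$ from outside, so $C_{SS^c}=W_{SS^c}$ and $c_S\le\|W\|$. Thus $S$ appears in~\eqref{eq:Gamma} and $\sigma b/c_S>\Gamma$. It follows that $\Omega_S(\sigma B)\le\Gamma$.

Let $a,a'$ agree on $S$ and satisfy $\|a-a'\|\le10\sigma B$. Write $a=w+Wx$ with $x=x^*(w)$, put $u=w+C^Sx$, and do the same for $a'$. Then $u_S=a_S-W_{SS}x_S$ and $u_{S^c}=w_{S^c}$, while $\|w-w'\|\le20\sigma B$. Changing first $u_{S^c}$ and then $u_S$ gives
\[
\|x_S-x_S'\|\le\Omega_S(20\sigma B)+\|W\|\,\|x_S-x_S'\|.
\]
By~\eqref{eq:subadd},
\begin{equation}\label{eq:modulus}
\|X^W_S(a)-X^W_S(a')\|\le40\Gamma .
\end{equation}

\emph{Step 2: accuracy of the targets.} Write $x^*(k)=x^*(w(k))$ and $a^*(k)=w(k)+Wx^*(k)$. The increments of $a^*$ have norm at most $2\sigma$. Let
\[
E(k)=\|x(k)-x^*(k)\|_\infty,\qquad \hat E(k)=\max_{k-5B\le\tau\le k}E(\tau).
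\]
Every entry of $a(\tau)-a^*(\tau)$ is at most $E(\tau)/(4d)$ in absolute value.

Let $k$ be large. Each agent broadcast a residual during $(k-B-3b,k-B]$, and it has arrived by tick $k$. The last residual received from that agent arrived no earlier than this one, so it was measured after $k-2B-3b\ge k-5B$. Thus each entry of $\hat a^i$ outside $S$ equals $a_p(\tau_p)$ for some $\tau_p\in[k-5B,k]$.

Let $a^\circ$ agree with $a^*(k)$ on $S$ and have entries $a_p^*(\tau_p)$ elsewhere. By (F), $\|a^\circ-a^*(k)\|\le10\sigma B$. By Lemma~\ref{lem:protocol}, $\|\hat a^i-a^\circ\|\le\sqrt d\,\delta+\hat E(k)/4$. Since $X^W$ is $1$-Lipschitz and $X^W(a^*(k))=x^*(k)$, inequality~\eqref{eq:modulus} gives
\[
\|X^W_i(\hat a^i)-x_i^*(k)\|\le40\Gamma+\sqrt d\,\delta+\hat E(k)/4 .
\]

\emph{Step 3: closing the loop.} Put $\epsilon_0=\Lambda+40\Gamma+\sqrt d\,\delta$. If $k$ is large and $|x_q^*(k)-x_q(k-1)|>\epsilon_0+\hat E(k)/4$, then a move of input $q$ toward its target is a move toward $x_q^*(k)$. It is feasible because it stops short of $x^*_q(k)\in\I$. Also, $x_q^*$ changes by at most $\sigma/2\le A/(2T)$ per tick. For a large fixed $k_0$ and all $k_1>k_0$, Lemma~\ref{lem:scalar} gives
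\[
E(k_1)\le2\Lambda+\max\Big\{\epsilon_0+\tfrac14\max_{\tau\le k_1}E(\tau),\ E(k_0)\Big\}.
\]
Hence $E$ is bounded. Let $\bar E=\limsup_kE(k)$. For any $\epsilon>\epsilon_0+\bar E/4$, apply Lemma~\ref{lem:scalar} with $k_0$ large and let $k_1\to\infty$. This yields $\bar E\le2\Lambda+\epsilon_0+\bar E/4$, which proves~\eqref{eq:master}.

With a clock, $\Lambda=3A=18d\Gamma+81d^2\sigma b$ and $\delta=63d^2\sigma b$. Since $d\ge2$, the bound~\eqref{eq:master} is at most $100d^{3/2}\Gamma+360d^3\sigma b$. This completes the proof of Theorem~\ref{thm:cut}. For the clock-free protocol, $\Lambda$ and $\delta$ are at most $\Gamma+\sigma$ times a function of $d$ and $b$. No step of Algorithm~\ref{alg:general} reads $k$, so Theorem~\ref{thm:free} follows.\qedb

\section{Proof of Theorem~\ref{thm:echo}}\label{app:echo}
We use three standard facts~\cite{bauschke}. Strong convexity of $f$ gives $\|\Delta\chi\|^2\le-\langle\Delta\psi,\Delta\chi\rangle$, so $\chi$ is $1$-Lipschitz. Since $g^*$ is $1$-strongly convex, $P$ is $(1+\eta)^{-1}$-Lipschitz. Finally, $\lambda=P(\lambda+\eta y)$ if and only if $\lambda=\nabla g(y)$. Define
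\[
\Phi_{w,e}(\lambda)=P\big(\lambda+\eta(C\chi(C^\top\lambda+e)+w)\big).
\]
We have $x^*(w,e)=\chi(C^\top\lambda^*(w,e)+e)$, so $\lambda^*(w,e)$ is a fixed point of $\Phi_{w,e}$. For fixed $(w,e)$, expanding $\|\Delta\lambda+\eta C\Delta\chi\|^2$ and using $\eta\|C\|^2\le1$ gives
\begin{equation}\label{eq:firm}
(1+\eta)^2\|\Delta\Phi\|^2\le\|\Delta\lambda\|^2-\eta\|\Delta\chi\|^2 .
\end{equation}
If $w$ and $e$ also vary, it follows that
\begin{equation}\label{eq:perturb}
(1+\eta)\|\Delta\Phi\|\le\|\Delta\lambda\|+\eta\|\Delta w\|+\eta c\|\Delta e\|.
\end{equation}

Put $w_\nu=w[3\nu]-o(\nu)$ and $e_\nu=\psi(\nu)-C^\top\lambda(\nu)$. Then $\lambda(\nu+1)=\Phi_{w_\nu,e_\nu}(\lambda(\nu))$ and $\|w_\nu-w_{\nu-1}\|\le4s$. With $\xi_\tau=w[3\tau+2]-w[3\tau+1]$, a feasible probe returns $r(\tau)=Cv(\tau)+\omega_\tau\xi_\tau/A$, where $\|\xi_\tau\|\le s$. Therefore
\begin{equation}\label{eq:e}
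e_\nu=\sum_{\tau=\nu-H}^{\nu-1}\Big((C-C^\top)v(\tau)+\frac{\omega_\tau\xi_\tau}{A}\Big),
\end{equation}
where terms with $\tau<0$ are zero.

\emph{Size of the probes.} We claim that $\|v(\nu)\|\le V:=12s$ for all $\nu$. This makes Step~3 feasible, since $AV$ is at most the length of $\I$. The choice of $o(0)$ gives $v(0)=0$. Assume the claim for all indices below $\nu$. Each term in~\eqref{eq:e} has norm at most $\alpha V+s/A$. Since $\alpha c\le\frac14$ and $A\ge c$, we get $c\|e_\nu-e_{\nu-1}\|\le V/2+2s$. Then~\eqref{eq:perturb} gives
\[
(1+\eta)\|v(\nu)\|\le V+\eta(4s+V/2+2s)=(1+\eta)V,
\]
which proves the claim.

\emph{Lag of the dual ascent.} Apply~\eqref{eq:firm} to $\lambda(\nu)$ and $\lambda^*(w_\nu,e_\nu)$. With $R=\|\lambda(\nu+1)-\lambda^*(w_\nu,e_\nu)\|$,
\begin{align*}
\eta\|x[3\nu]-x^*(w_\nu,e_\nu)\|^2&\le(R+V)^2-(1+2\eta)R^2\\
&\le V^2\big(1+1/(2\eta)\big).
\end{align*}
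Hence $\|x[3\nu]-x^*(w_\nu,e_\nu)\|\le\sqrt{3/2}\,c^2V\le15c^2s$.

\emph{Accumulated error.} The terms with $C-C^\top$ in~\eqref{eq:e} contribute at most $12\alpha Hs$. In the deterministic version, the remaining sum has norm at most $Hs/A\le H^{1/2}s$. In the randomized version, the vectors $\xi_\tau$ do not depend on the signs, so that sum has root mean square at most $\sqrt H\,s/A\le H^{1/4}s$. In both cases $(\E\|e_\nu\|^2)^{1/2}\le(12\alpha H+H^\theta)s$.

For large $\nu$ we have $w_\nu=w[3\nu]$. In rounds $3\nu+1$ and $3\nu+2$, the input is within $AV$ of $x[3\nu]$, and the optimum is within $s$ of $x^*(w_\nu)$. By Lemma~\ref{lem:sens}, for all large $t$,
\begin{align*}
(\E\epsilon_t^2)^{1/2}&\le\big(15c^2+12\alpha H+H^\theta+12A+1\big)s\\
&\le\big(13H^\theta+12\alpha H+28c^2\big)s .
\end{align*}
By Lemma~\ref{lem:rounds}, the error is at most $3\sigma b\,(26H^\theta+24\alpha H+57c^2)$. The theorem follows from $H\le B/b$.\qedb

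\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Deterministic algorithms.} For $S=\{1\}$ we have $c_S=\beta_1$, $u=w$, and $\Omega_S(r)\ge\beta_2r/2$. Theorem~\ref{thm:cut} gives $\Err\ge\sigma\sqrt{bB}/64$ when $\beta_1=\beta_2=\sqrt{b/B}$. It gives $\Err\ge\alpha\sigma B/64$ when $(\beta_1,\beta_2)=(0,\alpha)$. The larger of these two bounds is at least their mean.

\emph{Randomized algorithms.} We show that every algorithm has error at least
\begin{equation}\label{eq:randlower}
\min\Big\{\frac{\beta_2\sigma bH}{8},\ \frac{\sigma b}{144\,\beta_1\sqrt H}\Big\}.
\end{equation}
For $\beta_1=\beta_2=H^{-3/4}/4$ this is at least $\sigma b^{3/4}B^{1/4}/64$. For $(\beta_1,\beta_2)=(0,\alpha)$ it is at least $\alpha\sigma B/64$. So~\eqref{eq:randlower} suffices.

Use the schedule from the lower bound in Appendix~\ref{app:cut}, and draw a disturbance independently of the seed. At sampling ticks, $w_1$ takes independent values with density
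\[
\varphi(z)=\frac{4}{\sigma b}\cos^2\Big(\frac{2\pi z}{\sigma b}\Big),\qquad |z|\le\frac{\sigma b}{4},
\]
and it is linear in between. Divide time into episodes of $2Hb$ ticks. In each, $w_2$ moves linearly from $0$ to $\omega\sigma bH/2$ and back, where $\omega$ is a fresh fair sign. Every realization satisfies Assumption~\ref{as:drift}. At the midpoint of an episode, $x_1^*=-\omega\ell$ for a constant $\ell\ge\beta_2\sigma bH/4$.

The affinity of two densities is the integral of the square root of their product. Let $1-h(z)$ be the affinity of $\varphi$ and its shift by $z$. Then $0\le h\le1$ and
\[
h(z)\le\tfrac12z^2\|(\sqrt\varphi)'\|_{L^2}^2\le\frac{20z^2}{(\sigma b)^2}.
\]
Choose a finite $Q\ge\ell^2$ such that $h(\beta_1z)\le20\beta_1^2\min\{z^2,Q\}/(\sigma b)^2$ for all $z$.

Suppose that the error is less than some $\bar E$ that is itself less than~\eqref{eq:randlower}. By the reverse Fatou lemma, for all large $k$,
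\begin{equation}\label{eq:trunc}
\E\min\{\|x(k)-x^*(w(k))\|^2,Q\}\le\bar E^2,
\end{equation}
where the expectation now includes the disturbance.

Fix a late episode. Let $\mathcal F$ consist of the seed and the disturbance up to and including the first tick of the episode. Let $Y_1,\dots,Y_{H-1}$ be the next measurements of agent~1. Given $(\mathcal F,\omega,Y_1,\dots,Y_{t-1})$, the variable $Y_t$ has density $\varphi$ shifted by $z_t$, where $z_t$ is the current value of $\beta_1x_2$ and is determined by these data. Since $x_2^*=0$, inequality~\eqref{eq:trunc} gives
\[
\E\sum_th(z_t)\le\frac{20H\beta_1^2\bar E^2}{(\sigma b)^2}\le\frac1{1024}.
\]

We compare three laws of $(\mathcal F,\omega,Y)$. Let $\mathbb P$ be the true law, and let $\mathbb P_0$ be the law in which all shifts are zero. Let $\mathbb P_1$ be the law in which the shifts are set to zero from the first index at which the running sum of the $h(z_t)$ would exceed $1/128$. By Markov's inequality, the total variation distance between $\mathbb P$ and $\mathbb P_1$ is at most $1/8$.

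Next, if the $h$-values of the shifts sum to at most $\tau\le1$ along every path, then the affinity with the unshifted law is at least $1-\tau$. This follows by induction on the number of measurements: conditioning on the first one bounds the affinity below by $(1-h(z_1))(1-\tau+h(z_1))\ge1-\tau$. Two laws with affinity at least $1-\tau$ have total variation distance at most $\sqrt{2\tau}$. Applying this for each $(\mathcal F,\omega)$ with $\tau=1/128$ shows that $\mathbb P_1$ and $\mathbb P_0$ are within $1/8$. Hence $\mathbb P$ and $\mathbb P_0$ are within $1/4$.

No message sent after the first tick of the episode arrives by its midpoint. The input $x_1$ at the midpoint is therefore a function of $(\mathcal F,Y)$ alone. Under $\mathbb P_0$ it is independent of $\omega$, so $|x_1+\omega\ell|\ge\ell$ with probability at least $1/2$. Under $\mathbb P$ this probability is at least $1/4$. Now~\eqref{eq:trunc} gives $\bar E\ge\ell/2\ge\beta_2\sigma bH/8$, which contradicts the choice of $\bar E$.\qedb

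\end{document}
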